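# Secrecy Capacity Region of the MIMO X Channel with Confidential Messages to Within a Constant Gap, Outside an Outage Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a static Gaussian network with two multi-antenna transmitters and two multi-antenna receivers. Each transmitter has a message for each receiver, and each receiver eavesdrops on the two messages meant for the other. All gains are known to all terminals, and weak secrecy is required. We give an explicit polytope, defined by log-determinants, that approximates the four-dimensional secrecy capacity region for arbitrary antenna numbers, channel matrices and powers. With $N$ antennas in total, the converse holds for every channel to within $O(N)$ bits. The polytope is achievable to within $O(N\log(2/\delta))$ bits for all but a fraction $\delta$ of the phases of one link. The implied constants are absolute, and this order of the gap cannot be improved by any approximation that ignores the phase. Special cases include the MIMO wire-tap channel with a cooperative jammer, the two-user MIMO multiple access wire-tap channel, and the MIMO interference channel with confidential messages. The achievable scheme sends points of random lattices along short alignment chains. The converse extracts the rates of these chains from an arbitrary code.

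## I. Introduction

The secrecy capacity of a single-transmitter wire-tap channel has been known since the work of Wyner [1] and of Csiszár and Körner [2]. A second transmitter changes the problem, because it can protect a message by cooperative jamming [3]. He and Yener [4] showed that structured jamming makes the secrecy rate grow with power. Xie and Ulukus [5] found the secure degrees of freedom (s.d.o.f.) of the basic single-antenna networks, and the s.d.o.f. of X networks were studied in [6], [7].

For multiple antennas, Nafea and Yener [8] determined the s.d.o.f. of the wire-tap channel with a cooperative jammer, for generic gains and all antenna numbers. They left its secrecy capacity open. For symmetric antenna configurations, s.d.o.f. results followed for the multiple access wire-tap channel [9] and the interference channel with confidential messages [10].

These results fix the channel and let the power grow. They do not describe links of very different strengths or ill-conditioned matrices. Finer results are available for single antennas. Fritschek and Wunder [11] used deterministic approximations to treat unequal link strengths. Chen and Geng [12] found the generalized s.d.o.f. of the symmetric wire-tap channel with a helper, and left a constant-gap result for future work. Without secrecy, constant-gap results are known for the MIMO interference channel [14] and, outside an outage set of gains, for the sum capacity of the single-antenna X channel [13]. We adopt the outage formulation of [13].

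In this paper, we keep the four terminals of [8] and allow a confidential message on each of the four links. We determine the secrecy capacity region to within a gap that depends only on the number of antennas and the outage fraction. The outage concerns a single scalar, and the four matrices are arbitrary. To our knowledge, no such approximation has been published for this network or for its two-message MIMO subnetworks with two active transmitters.

The scheme combines the alignment of jamming with data [5], [8], alignment chains [15], regularized precoders of the type used in [14], and lattice Gaussian signaling [16]. Its main difficulty is that signals which must align at one receiver have to share a lattice, yet must be separated at the other receiver. A scalar form of this difficulty was studied in [17]. Using the mean value theorem of Siegel and Rogers [18], [19], we show that distinct powers of one typical scalar make copies of a random lattice behave like independent random codebooks, uniformly over the matrices.

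The converse uses rounding, as in [20], and an independent copy of each transmitter, a device familiar from entropic sumset inequalities [21]. It identifies each rate parameter of the scheme with a combination of conditional mutual informations of the given code. No division into ranges of antenna numbers is needed.

Section II gives the model and Section III the results. Sections IV and V prove the converse and achievability. Section VI specializes to the channel of [8], Section VII discusses the results, and Section VIII concludes.

## II. Channel Model and Definitions

Logarithms are to base 2. We write $A^*$ for the conjugate transpose, $\mathbf I$ for an identity matrix, and $\preceq$ for the positive semidefinite order. For $E\succeq0$, let
$$\Delta(E)=\log\det(\mathbf I+E).$$
For a vector $R$ and a scalar $g$, the expression $[R-g]^+$ is taken componentwise. **The notation $O(\cdot)$ hides only absolute constants.**

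Transmitter $i\in\{1,2\}$ has $N_i$ antennas, and $j$ always denotes the other transmitter. The receivers have $N_r$ and $N_e$ antennas, and $N=N_1+N_2+N_r+N_e$. At each channel use they observe
$$Y=H_1X_1+\gamma H_2X_2+Z,\qquad Y'=G_1X_1+G_2X_2+Z'. \tag{1}$$
The noises are independent, $\mathcal{CN}(0,\mathbf I)$, and i.i.d. over time. The complex matrices $H_i,G_i$ and the scalar $\gamma$, with $1\le|\gamma|\le2$, are fixed and known to all terminals. Average power constraints $P_i$ are handled by absorbing $\sqrt{P_i/N_i}$ into $H_i$ and $G_i$. A code of length $n$ must therefore satisfy $\mathbb E\|X_i^n\|^2\le nN_i$.

Transmitter $i$ has a message $W_i$ of rate $R_i$ for receiver $Y$, and a message $W_i'$ of rate $R_i'$ for receiver $Y'$. The messages are independent and uniform. The encoders are stochastic and share no randomness. A tuple $R=(R_1,R_2,R_1',R_2')$ is achievable if there are codes whose error probabilities vanish and for which
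$$\tfrac1nI(W_1,W_2;Y'^n)\to0,\qquad \tfrac1nI(W_1',W_2';Y^n)\to0. \tag{2}$$
The closure of the set of achievable tuples is $\mathcal C(\gamma)$.

*Priming* an expression exchanges the roles of the two receivers, and hence of $H_i$ and $G_i$. Each definition below also defines its primed version.

## III. Main Result

For positive semidefinite matrices, define
$$\tau_i(E)=H_i\big(\mathbf I+G_i^*(\mathbf I+E)^{-1}G_i\big)^{-1}H_i^*,\qquad E\wedge F=\big((\mathbf I+E)^{-1}+(\mathbf I+F)^{-1}\big)^{-1}. \tag{3}$$
For a white Gaussian input $x$, the matrix $\tau_i(E)$ is the covariance of $H_ix$ given an observation of $G_ix$ in noise of covariance $\mathbf I+E$. The operation $\wedge$ plays the role of intersection of subspaces.

Let $M_i=H_iH_i^*$ and
$$K_{i,0}=\tau_i(0),\quad K_{i,4}=\tau_i(M_j'),\quad K_{i,1}=\tau_i(K'_{j,0}),\quad K_{i,3}=\tau_i(K'_{j,4}),\quad K_{i,2}=\tau_i(K'_{j,3}). \tag{4}$$
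Equivalently, $K_{i,s}=\tau_i(L'_{j,s})$, where
$$(L_{j,0},L_{j,1},L_{j,2},L_{j,3},L_{j,4})=(0,\;K_{j,0},\;K_{j,3},\;K_{j,4},\;M_j).$$

*Stream rates* are nonnegative numbers $\ell_{i,s},\ell'_{i,s}$, for $i=1,2$ and $s=1,\dots,4$, such that
$$\ell_{1,2}=\ell_{2,2},\qquad \ell'_{1,2}=\ell'_{2,2},\qquad \ell_{i,3}=\ell'_{i,3}\quad(i=1,2). \tag{5}$$
The *interference slots* of receiver $Y$ are the following eleven pairs $(E_a,\ell_a)$ of a matrix and a rate:

- $(M_i\wedge L_{j,s},\ \ell'_{i,s})$, for $i=1,2$ and $s=1,\dots,4$;
- $(K_{j,4},\ \ell_{i,4})$, for $i=1,2$;
- $(K_{1,4}\wedge K_{2,4},\ \ell_{1,2})$.

**Definition 1.** The polytope $\mathcal R$ consists of all $R\ge0$ for which there are stream rates satisfying
$$\sum_{i\in\mathcal T}R_i+\sum_{a\in\mathcal A}\ell_a\ \le\ \sum_{i\in\mathcal T}\sum_{s>s_i}\ell_{i,s}+\Delta\Big(\sum_{i\in\mathcal T}K_{i,s_i}+\sum_{a\in\mathcal A}E_a\Big) \tag{6}$$
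and its primed version, for every $\mathcal T\subseteq\{1,2\}$, all $s_i\in\{0,\dots,4\}$, and every set $\mathcal A$ of interference slots.

Thus $\mathcal R$ is given by a linear program of fixed size, and does not depend on $\gamma$. Throughout, $\mu$ is either the uniform distribution on the unit circle or the uniform distribution on $[1,2]$.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold for all antenna numbers and all matrices $H_1,H_2,G_1,G_2$.*

*(a) For every $\gamma$ with $1\le|\gamma|\le2$, if $R\in\mathcal C(\gamma)$, then $[R-cN]^+\in\mathcal R$.*

*(b) Let $0<\delta<1$. For all $\gamma$ outside a set of $\mu$-measure at most $\delta$, every $R\in\mathcal R$ satisfies*
$$[R-cN\log(2/\delta)]^+\in\mathcal C(\gamma).$$

**Proof:** See Sections IV and V. ∎

When only $W_1$ is present, transmitter 2 is a cooperative jammer and (1) is the channel of [8]. The linear program can then be solved in closed form.

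**Corollary 1.** *Let $C_s(\gamma)$ be the secrecy capacity when only $W_1$ is present, and let*
$$\Phi=\min\Big\{\Delta(K_{1,4}),\ \ \Delta(K_{1,1}+K_{2,4}),\ \ \tfrac12\big[\Delta(K_{1,1})+\Delta(K_{1,4}+K_{2,4})\big]\Big\}.$$
*Then $C_s(\gamma)\le\Phi+O(N)$ whenever $1\le|\gamma|\le2$. Outside a set of $\mu$-measure at most $\delta$, also $C_s(\gamma)\ge\Phi-O(N\log(2/\delta))$.*

**Proof:** See Section VI. ∎

**Remark 1.** Keeping $(W_1,W_2)$ gives the multiple access wire-tap channel. Keeping $(W_1,W_2')$ gives the interference channel with confidential messages. Keeping $(W_1,W_1')$ gives the broadcast channel with confidential messages and a helper. Theorem 1 approximates all three regions.

**Remark 2.** The outage set depends on the matrices, and hence on the powers, but not on the rate tuple. Section VII shows that it cannot be removed. The constant $c$ given by our proof is large, and we have not optimized it.

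**Remark 3.** If the matrices and $\gamma$ are real, one use of (1) is two uses of a real channel. With $\mu$ uniform on $[1,2]$, Theorem 1 therefore covers real channels, with all rates halved.

## IV. Converse

Fix an achievable $R$ and a code long enough that the leakages and the Fano terms are at most $n$ bits. All signals in this section are sequences of length $n$, and matrices act at each time. Put
$$U_1=H_1X_1,\qquad U_2=\gamma H_2X_2,\qquad U_i'=G_iX_i.$$

### A. Quantized Signals

Let $\|v\|_E^2=v^*(\mathbf I+E)^{-1}v$, summed over time. Let $[U]_E$ be the componentwise rounding of $(\mathbf I+E)^{-1/2}U$ to Gaussian integers. The rounded variables below have finite second moments, and hence finite entropies.

We say that $Q$ *locates $U$ within $E$* if $\mathbb E\|U-f(Q)\|_E^2=O(nN)$ for some function $f$. We say that $Q$ *determines* a discrete variable $V$ if $H(V|Q)=O(nN)$. The following rules are applied a bounded number of times, so all constants remain absolute.

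**Lemma 1.** *The following statements and their primed versions hold.*

1. *$[U]_E$ locates $U$ within any $F\succeq E$, and so does any variable that locates $U$ within $E$. A constant locates $U_i$ within $M_i$.*
2. *If $Q$ locates $U$ within $E$ and $V$ within $F$, it locates $U\pm V$ within $E+F$.*
3. *If $Q$ locates $U$ within $E$ and within $F$, it locates $U$ within $E\wedge F$.*
4. *If $Q$ locates $U_i'$ within $E$, it locates $U_i$ within $\tau_i(E)$.*
5. *If $Q$ locates $U$ within $E$, it determines $[U]_E$, and $H([U]_0|Q)\le n\Delta(E)+O(nN)$.*

**Proof:** See Appendix A. ∎

Define
$$u_i=[U_i]_0,\qquad y=[U_1+U_2]_0,\qquad O_j=[U_j]_{M_i}.$$
By Lemma 1, $Y$ determines $y$, and each of $y$ and $u_j$ determines $O_j$. Also, $O_j'$ locates $U_j$ within $\tau_j(M_i')=K_{j,4}$.

Take an independent copy of all messages and inputs, marked by a tilde. Let $C_{\mathcal T}$ consist of all original and copied messages except $W_{\mathcal T}=(W_i)_{i\in\mathcal T}$. Let $\bar H$ and $\bar I$ denote entropy and mutual information conditioned on *all* original and copied messages, and divided by $n$. The symbols $\lesssim$, $\gtrsim$ and $\approx$ denote relations that hold up to an additive $O(N)$.

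We have $I(X_1,X_2;Y|y)\le h(Y-y)-h(Z)=O(nN)$. Fano's inequality therefore gives
$$\sum_{i\in\mathcal T}R_i\lesssim\tfrac1nI(W_{\mathcal T};y|C_{\mathcal T}). \tag{7}$$
Receiver $Y'$ decodes $(W_1',W_2')$ and determines $(y',O_j')$. Hence (2) gives
$$\tfrac1nI(W_i;y',O_j'|C_{\{i\}})\lesssim0. \tag{8}$$

### B. Choosing the Stream Rates

For each $i$, define nested side information about transmitter $j$:
$$\begin{aligned}
&Q_{i,4}=\text{constant}, && Q_{i,3}=O_j, && Q_{i,\star}=\big(Q_{i,3},[\tilde U_i+U_j]_0\big),\\
&Q_{i,2}=\big(Q_{i,\star},[U_j]_{K_{i,4}}\big), && Q_{i,1}=(Q_{i,2},u_j), && Q_{i,0}=(Q_{i,1},u_j').
\end{aligned}$$
By Lemma 1 and (4),
$$Q_{i,s}\text{ locates }U_j'\text{ within }L'_{j,s},\qquad s=0,\dots,4. \tag{9}$$
Put $t_{i,s}=\bar I(Q_{i,s};y'|O_j')$. Nesting gives
$$t_{i,0}\ge t_{i,1}\ge t_{i,2}\ge t_{i,\star}\ge t_{i,3}\ge t_{i,4}=0.$$
With $\eta_i=t_{i,1}-t_{i,2}$, choose
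$$\begin{aligned}
\ell_{i,1}&=t_{i,0}-t_{i,1}, & \ell_{i,2}&=\min\{\eta_1,\eta_2\},\\
\ell_{i,3}&=t_{i,\star}-t_{i,3}, & \ell_{i,4}&=t_{i,3}+(t_{i,2}-t_{i,\star})+(\eta_i-\ell_{i,2}).
\end{aligned} \tag{10}$$
These numbers are nonnegative. By the chain rule,
$$\ell_{i,3}=\bar I\big([\tilde U_i+U_j]_0\,;\,[U_i'+U_j']_0\,\big|\,O_j,O_j'\big).$$
Exchanging transmitter $i$ and its messages with their copies preserves the joint distribution, and turns this expression into $\ell'_{i,3}$. Thus (5) holds. Directly from (10),
$$\sum_{\sigma>s}\ell_{i,\sigma}\ge t_{i,s},\qquad \sum_{\sigma\le s}\ell_{i,\sigma}\le t_{i,0}-t_{i,s},\qquad s=0,\dots,4. \tag{11}$$

These stream rates are used for every instance of (6). Fix one instance, let $E$ be the argument of $\Delta$ in it, and put
$$V_i=[U_i]_E,\qquad V=(V_1,V_2).$$

### C. Bounding the Desired Signals

Let $i\in\mathcal T$, $s=s_i$ and $C=C_{\{i\}}$. By (9), the pair $(y',Q_{i,s})$ locates $U_i'$ within $L'_{j,s}$. It therefore locates $U_i$ within $K_{i,s}\preceq E$, and determines $V_i$. Using (8),
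$$\begin{aligned}
\tfrac1nI(W_i;V_i|C)&\lesssim\tfrac1nI(W_i;Q_{i,s}|y',O_j',C)\\
&\le\tfrac1nI(W_i,y';Q_{i,s}|O_j',C)=t_{i,s}.
\end{aligned}$$
The equality holds because $W_i$ is independent of $(Q_{i,s},O_j',C)$. Since the transmitters are independent, (11) now gives
$$\tfrac1nI(W_{\mathcal T};V|C_{\mathcal T})=\sum_{i\in\mathcal T}\tfrac1nI(W_i;V_i|C_{\{i\}})\lesssim\sum_{i\in\mathcal T}\sum_{s>s_i}\ell_{i,s}. \tag{12}$$

### D. Bounding the Interference

We next prove
$$\bar H(y|V)\gtrsim\sum_{a\in\mathcal A}\ell_a. \tag{13}$$
Any two of $u_1,u_2,y$ determine the third, and $(y,V_j)$ determines $V_i$. Hence, for either $j$,
$$\alpha:=\bar H(u_1,u_2|y,V)\approx\bar H(u_j|y,V_j).$$
Independence gives $\bar H(y|V)\approx\bar H(u_1|V_1)+\bar H(u_2|V_2)-\alpha$, so
$$\bar H(y|V)\approx\sum_j\bar I(u_j;y|V_j)+\alpha.$$
Both $u_j$ and $y$ determine $O_j$. Therefore
$$\bar H(y|V)\approx\sum_j\bar I(u_j;y|V_j,O_j)+\sum_j\bar H(O_j|V_j)+\alpha. \tag{14}$$
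We bound these three nonnegative parts in turn.

*1) The first sum.* Fix $i$, and let $s$ be the largest index for which $(M_i\wedge L_{j,s},\ell'_{i,s})\in\mathcal A$. If there is none, we bound the term by zero.

By the primed version of (9), the pair $(Q'_{i,s},O_j)$ locates $U_j$ within $M_i\wedge L_{j,s}\preceq E$. It thus determines $V_j$, and
$$\bar I(V_j;y|O_j)\lesssim t'_{i,s}.$$
Given the messages, $u_i$ is independent of $(Q'_{i,0},u_j,O_j)$. Since $(u_i,u_j)$ determines $y$,
$$t'_{i,0}\lesssim\bar I(u_j;y|O_j)+\bar I(Q'_{i,0};u_i|u_j,O_j)=\bar I(u_j;y|O_j).$$
The chain rule and (11) yield
$$\bar I(u_j;y|V_j,O_j)\gtrsim t'_{i,0}-t'_{i,s}\ge\sum_{\sigma\le s}\ell'_{i,\sigma}. \tag{15}$$
This accounts for all members of $\mathcal A$ among the first eight slots. We may now assume that $\mathcal A$ contains at least one of the last three.

*2) The second sum.* Let $\mathcal J$ be the set of $i$ for which $(K_{j,4},\ell_{i,4})\in\mathcal A$. For $i\in\mathcal J$, the variable $O_j'$ determines $V_j$. Hence
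$$\bar H(O_j|V_j)\gtrsim\bar H(O_j|O_j')\ge t_{i,3}. \tag{16}$$

*3) The term $\alpha$.* Put $v_i=[U_i]_{K_{i,4}}$ and $\beta=\bar H(u_1,u_2|y,v_1,v_2)$. Given $y$, the variables $v_i$ and $[U_j]_{K_{i,4}}$ determine each other. Also, $O_j'$ determines $v_j$.

Bound each increment of $t_{i,\cdot}$ by a conditional entropy. This removes $y'$, so $\tilde U_i$ can then be replaced by $U_i$. For both values of $i$ we obtain
$$\begin{aligned}
\eta_i&\le\bar H\big(u_j\,\big|\,y,[U_j]_{K_{i,4}},O_j'\big)\lesssim\beta,\\
t_{i,2}-t_{i,\star}&\le\bar H\big([U_j]_{K_{i,4}}\,\big|\,y,O_j'\big)\lesssim\bar H(v_i|y,v_j).
\end{aligned} \tag{17}$$

The triple $(y,v_1,v_2)$ locates both $U_1$ and $U_2$ within each of the last three slot matrices, so it determines $V$. For $i\in\mathcal J$, the pair $(y,v_j)$ already determines $V$. Since $u_i$ determines $v_i$,
$$\begin{aligned}
\alpha&\approx\beta+\bar H(v_1,v_2|y,V)\\
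&\ge\beta+\sum_{i\in\mathcal J}\bar H(v_i|y,V,v_j)\ \gtrsim\ \max\{\eta_1,\eta_2\}+\sum_{i\in\mathcal J}(t_{i,2}-t_{i,\star}).
\end{aligned} \tag{18}$$
Finally,
$$\max\{\eta_1,\eta_2\}\ge\ell_{1,2}+\sum_{i\in\mathcal J}(\eta_i-\ell_{i,2}).$$
By (10), the bounds (16) and (18) together contribute at least $\ell_{1,2}+\sum_{i\in\mathcal J}\ell_{i,4}$, up to $O(N)$. With (14) and (15), this proves (13).

### E. Obtaining the Outer Bound

The variable $V$ locates $U_1+U_2$ within $E$, so $\frac1nH(y|V)\lesssim\Delta(E)$. From (7),
$$\sum_{i\in\mathcal T}R_i\lesssim\tfrac1nI(W_{\mathcal T};V|C_{\mathcal T})+\tfrac1nH(y|V)-\bar H(y|V).$$
Substituting (12) and (13) proves (6) with an extra $g=O(N)$ on the right. The primed inequalities follow in the same way.

To remove $g$, replace every stream rate $\ell$ by $[\ell-g]^+$, and $R$ by $[R-5g]^+$. This preserves (5). In an instance of (6), delete from $\mathcal T$ and $\mathcal A$ all members whose new rate is zero. The left side is unchanged, and the right side does not increase.

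If nothing remains, the inequality is trivial. Otherwise, the replacement has lowered the left side by $5g|\mathcal T|+g|\mathcal A|$ and the right side by at most $4g|\mathcal T|$, which absorbs $g$. Since $\mathcal R$ is closed, and is preserved when rates are lowered, Theorem 1(a) follows.

## V. Achievability

We use three lemmas. The first is a standard random binning statement.

**Lemma 2.** *Let $S_1,S_2,S_1',S_2'$ be independent. Let $X_i$ be generated from $(S_i,S_i')$ and private randomness, with $\mathbb E\|X_i\|^2\le N_i/4$. Suppose that*
$$I(S_1,S_2;Y'|S_1',S_2')<R_0,\qquad \sum_{i\in\mathcal T}(R_i+R_0)<I(S_{\mathcal T};Y|S_{\{1,2\}\setminus\mathcal T})$$
*for every nonempty $\mathcal T\subseteq\{i:R_i>0\}$, and that the primed conditions hold with the same $R_0$. Then $R$ is achievable.*

**Proof:** See Appendix B. ∎

Put $m=25N$. A *lattice of rate $\ell$* is a lattice $\Lambda\subset\mathbb C^m=\mathbb R^{2m}$ of covolume $\pi^m2^{-\ell}$. A *symbol* of $\Lambda$ is a random point with distribution
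$$p(x)=e^{-\|x\|^2}/\rho,\qquad \rho=\sum_{x\in\Lambda}e^{-\|x\|^2}.$$
The next lemma collects standard facts; see also [22].

**Lemma 3.** *We have $\rho\ge2^\ell$. Independent symbols $\lambda,\hat\lambda$ have zero mean and satisfy*
$$\mathbb E\lambda\lambda^*\preceq\mathbf I,\qquad \log\rho\le H(\lambda)\le H(\lambda+\hat\lambda)\le\log\rho+2m\log e,$$
$$\Pr\{\lambda-\hat\lambda=w\}\le2^{-\ell}e^{-\|w\|^2/2}.$$

**Proof:** By Poisson summation, the function $v\mapsto\sum_{x\in\Lambda}e^{-\|x-v\|^2}$ has positive Fourier coefficients and mean $2^\ell$. Its maximum is therefore $\rho$, attained at zero, and $\rho\ge2^\ell$. It follows that $\mathbb E e^{2\operatorname{Re}v^*\lambda}\le e^{\|v\|^2}$. The mean is zero by symmetry, and expanding at $v=0$ gives the covariance bound.

The lower entropy bound follows from $p\le1/\rho$. The upper one follows from $H(\lambda+\hat\lambda)\le-\mathbb E\log p(\lambda+\hat\lambda)$. Finally, for $w\in\Lambda$,
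$$\Pr\{\lambda-\hat\lambda=w\}=\rho^{-2}e^{-\|w\|^2/2}\sum_xe^{-2\|x-w/2\|^2}\le\rho^{-1}e^{-\|w\|^2/2}.\qquad∎$$

A *random lattice* is drawn from the invariant probability measure on lattices of a given covolume $v$. The Siegel–Rogers theorem [18], [19] states that, for $1\le r<2m$ and measurable $f\ge0$,
$$\mathbb E\sum_{\substack{z_1,\dots,z_r\in\Lambda\\ \text{linearly independent over }\mathbb R}}f(z_1,\dots,z_r)=v^{-r}\int f. \tag{19}$$
In particular, $\mathbb E\rho=1+2^\ell$.

The third lemma is the main tool.

**Lemma 4.** *Consider indices $a$ divided into at most twelve groups of at most three. Each index has a matrix $B_a\in\mathbb C^{d\times m}$, where $d\le N$, and an exponent $e_a\in\{0,1,2,3\}$. Exponents within a group are distinct. Let $K\succeq0$. There is a function $\Psi(\gamma)$, depending only on these data, such that*
$$\int\Psi^{1/(12N)}\,d\mu=O(1)$$
*and the following holds for $1\le|\gamma|\le2$.*

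*Give the groups independent random lattices of arbitrary nonnegative rates, and let $\ell_a$ be the rate for the group of $a$. Given the lattices, let the $\lambda_a$ be independent symbols of the corresponding lattices, and let $Z_K\sim\mathcal{CN}(0,\mathbf I+K)$ be independent of them. With probability at least $19/20$ over the lattices,*
$$h\Big(\sum_a\gamma^{e_a}B_a\lambda_a+Z_K\Big)\ge\min_{\mathcal B}\Big[\Delta\Big(K+\sum_{a\in\mathcal B}B_aB_a^*\Big)+\sum_{a\notin\mathcal B}\ell_a\Big]-\log\Psi(\gamma)-O(N), \tag{20}$$
*where $\mathcal B$ ranges over all sets of indices.*

**Proof:** See Appendix C. ∎

Fix $R\in\mathcal R$ and corresponding stream rates.

### A. Precoding

A *chain* is a list of input vectors linked by linear equations. Message $W_i$ uses the following five chains. In each, $x_0$ and $x_2$ belong to transmitter $i$, and $x_1$ and $x_3$ belong to transmitter $j$.

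| Chain | Equations |
|---|---|
| $(i,0)$ | $G_ix_0=0$ |
| $(i,1)$ | $G_ix_0=G_jx_1,\quad H_jx_1=0$ |
| $(i,2)$ | $G_ix_0=G_jx_1,\quad H_jx_1=H_ix_2,\quad G_ix_2=G_jx_3$ |
| $(i,3)$ | $G_ix_0=G_jx_1,\quad H_jx_1=H_ix_2$ |
| $(i,4)$ | $G_ix_0=G_jx_1$ |

Position $0$ carries data for $W_i$. Message $W_i'$ uses the primed chains.

Read backwards, chain $(i,2)$ is chain $(j,2)$, and chain $(i,3)$ is chain $(i,3)'$. We identify these pairs, and likewise $(1,2)'$ and $(2,2)'$. Both ends of an identified chain carry data, and all remaining positions carry jamming.

There are then twelve chains with $s\ge1$. Give each an independent random lattice of rate $\ell_{i,s}$ or $\ell'_{i,s}$. This is consistent by (5).

Write the equations of a chain as $Ax=0$, where $x$ stacks its vectors, and let
$$F=(\mathbf I+A^*A)^{-1/2}.$$
Then $\|F\|\le1$ and $\|AF\|\le1$. Pad $F$ with zero columns to width $m$, and let $F_p$ be the block of rows for position $p$. That position sends
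$$\gamma^{k_p}F_p\lambda_p.$$
The $\lambda_p$ are independent symbols of the chain's lattice. For $s=0$ we use a $\mathcal{CN}(0,\mathbf I)$ vector instead.

Choose $k_p\in\{0,1,2\}$ so that the two sides of each equation between neighbors arrive with the same power of $\gamma$. This requires equal exponents across a $G$-equation. Across an $H$-equation, the exponent of transmitter 1 must be larger by one. Such a choice exists because a chain has at most two $H$-equations.

Each transmitter sums its terms and divides by an absolute constant $c_0\ge1$, large enough that $\mathbb E\|X_i\|^2\le N_i/4$. The receivers multiply their outputs by $c_0$, and we keep the names $Y,Y'$ for the results. Let $S_i$ consist of the five data symbols of $W_i$.

### B. The Received Signals

Consider receiver $Y$; the other receiver is treated identically. Since $\|AF\|\le1$, two positions joined by an $H$-equation arrive as one matrix applied to the sum of their symbols, plus an error of second moment $O(N)$. A position whose $H$-equation has right side zero contributes only such an error. Thus
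$$Y=\text{a linear function of }(S_1,S_2)\ +\ \sum_a\gamma^{e_a}B_a\xi_a\ +\ \hat Z,\qquad \mathbb E\|\hat Z\|^2=O(N). \tag{21}$$
Each $\xi_a$ is one symbol or a sum of two symbols of the same lattice. Different $\xi_a$ involve different symbols, none of which belongs to $(S_1,S_2)$. The eleven terms correspond, in order, to the interference slots:

- the first equation of $(i,s)'$, for $s\ge1$, where a data symbol of $W_i'$ is added to a jamming symbol;
- position 1 of $(i,4)$;
- the middle equation of $(1,2)$.

We need two properties of (21).

*1) Distinct exponents.* A chain produces at most three terms at a receiver, counting desired data. Consecutive terms at $Y$ are separated by a $G$-equation, across which the power of $\gamma$ seen at $Y$ changes by one. The transmitters appear in the same order in all $G$-equations of a chain, so these changes have the same sign. The exponents are therefore distinct, and they lie in $\{0,1,2,3\}$. At $Y'$ the same argument applies with the $H$-equations.

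*2) Covariances.* We have $FF^*=\operatorname{Cov}(x\,|\,Ax+z)$ for independent standard complex Gaussian $x$ and $z$. Condition on the noisy equations one at a time, starting at the far end of the chain. Each step applies one of the maps $\tau_i$ or $\tau_i'$. Comparison with (4) shows that the data term of chain $(i,s)$ has $BB^*=K_{i,s}$. Likewise, position 1 of $(i,4)$ has $BB^*=K_{j,4}$.

Now take an $H$-equation $w_1=w_2$. Given all the other noisy equations, its two sides are independent, with covariances $E_1$ and $E_2$, say. These are $M_i$ and $L_{j,s}$ for the first kind of slot, and $K_{1,4}$ and $K_{2,4}$ for the last kind. After centering, the matrix on the side of $w_1$ has
$$BB^*=\Gamma:=\operatorname{Cov}(w_1\,|\,w_1-w_2+z).$$
Let $T$ be the corresponding linear estimator. Its error contains the independent term $Tz$, so $TT^*\preceq\Gamma$. With a further independent standard noise $z_1$,
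$$E_1\wedge E_2=\operatorname{Cov}(w_1+z_1\,|\,w_1+z_1-w_2+z)\preceq\Gamma+(\mathbf I-T)(\mathbf I-T)^*\preceq2\mathbf I+3\Gamma.$$
Hence every interference slot satisfies
$$E_a\preceq2\mathbf I+3B_aB_a^*. \tag{22}$$

### C. Information Leakage

Let $\xi=(\xi_a)$. By (21),
$$I(S_1',S_2';Y|S_1,S_2,\xi)\le h(\hat Z)-h(c_0Z)=O(N).$$
The primed data enter $\xi$ through eight sums, each with its own jamming symbol. By Lemma 3, each sum reveals at most
$$H(\lambda+\hat\lambda)-H(\hat\lambda)\le2m\log e$$
bits. Thus $I(S_1',S_2';Y|S_1,S_2)=O(N)$, and the same holds at the other receiver. We may take $R_0=O(N)$ in Lemma 2.

### D. Achievable Rates

Fix a nonempty $\mathcal T$. To bound $h(Y|S_{\{1,2\}\setminus\mathcal T})$ from below, condition on all symbols except $S_{\mathcal T}$ and one symbol in each interference slot. Lemma 4 applies to what remains, with $K=\sum_{i\in\mathcal T}K_{i,0}$. The actual Gaussian part has covariance at least $\mathbf I+K$, which can only increase the entropy.

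There are six such applications, three at each receiver. By Markov's inequality, outside a set of $\mu$-measure at most $\delta$, all six functions satisfy
$$\log\Psi(\gamma)\le O(N\log(2/\delta)).$$
This set does not depend on the stream rates. Fix $\gamma$ outside it.

Each lattice has $\rho\le40\cdot2^\ell$ with probability at least $19/20$. These twelve conditions and the six bounds (20) fail with total probability at most $18/20$. Fix lattices that satisfy all of them.

By (21) and Lemma 3,
$$h(Y|S_1,S_2)\le H(\xi)+h(\hat Z)\le\sum_a\ell_a+O(N), \tag{23}$$
where the sum runs over the eleven interference slots.

Let $\mathcal B$ attain the minimum in (20), and let $\mathcal A$ be the set of interference slots in $\mathcal B$. For $i\in\mathcal T$, let $s_i$ be the largest $s$ for which the data term of $(i,s)$ is in $\mathcal B$, or zero if there is none. Subtracting (23) from (20) and using (22) gives
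$$\begin{aligned}
I(S_{\mathcal T};Y|S_{\{1,2\}\setminus\mathcal T})\ \ge\ &\Delta\Big(\sum_{i\in\mathcal T}K_{i,s_i}+\sum_{a\in\mathcal A}E_a\Big)\\
&+\sum_{i\in\mathcal T}\sum_{s>s_i}\ell_{i,s}-\sum_{a\in\mathcal A}\ell_a-O(N\log(2/\delta)).
\end{aligned}$$
By (6), the right side is at least $\sum_{i\in\mathcal T}R_i-O(N\log(2/\delta))$. The same holds at $Y'$. Lemma 2 now shows that $[R-cN\log(2/\delta)]^+$ is achievable for a sufficiently large absolute constant $c$. This proves Theorem 1(b).

The argument used (6) only for nonempty sets $\mathcal T$ of messages with positive rate. We use this fact next.

## VI. The Wire-tap Channel with a Cooperative Jammer: Corollary 1

### A. Converse

Take $R\in\mathcal R$, and put $x=\ell_{1,2}+\ell_{1,3}+\ell_{1,4}$. Let $\mathcal A_0$ consist of the slots
$$(K_{1,4}\wedge K_{2,4},\ \ell_{1,2}),\qquad (M_1\wedge K_{2,4},\ \ell'_{1,3}),\qquad (K_{2,4},\ \ell_{1,4}).$$
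Their rates sum to $x$, and their matrices sum to at most $2\mathbf I+3K_{2,4}$. Apply (6) with $\mathcal T=\{1\}$, $s_1\in\{1,4\}$ and $\mathcal A\in\{\emptyset,\mathcal A_0\}$. Up to $O(N)$,
$$\begin{aligned}
R_1&\le\Delta(K_{1,4}), & R_1&\le\Delta(K_{1,1}+K_{2,4}),\\
R_1&\le x+\Delta(K_{1,1}), & R_1+x&\le\Delta(K_{1,4}+K_{2,4}).
\end{aligned} \tag{24}$$
Adding the last two inequalities eliminates $x$, so $R_1\le\Phi+O(N)$. Theorem 1(a) gives the upper bound.

### B. Achievability

The maps $\tau_i,\tau_i'$ are monotone, and $\tau_2'(0)\preceq M_2'$. Hence $K_{1,s}\succeq K_{1,1}$ for $s\ge1$, and $\Phi\ge\Delta(K_{1,1})$. Set
$$R_1=\ell_{1,1}=\Phi,\qquad \ell_{1,4}=x=\Phi-\Delta(K_{1,1}),$$
and set all other rates to zero. Then (24) holds exactly, which implies (6) for $\mathcal T=\{1\}$ and $s_1\ge1$. For $s_1=0$, inequality (6) holds because $\ell_{1,1}=R_1$. These are the only instances needed in Section V, so the lower bound follows.

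## VII. Discussion

*The outage set is necessary.* Give every terminal $k=N/4$ antennas, let $\delta\le1/4$, and take all four matrices equal to $\delta^{-1}\mathbf I$. The set $|\gamma-1|\le4\delta$ has $\mu$-measure greater than $\delta$. On this set,
$$nR_1\le h(Y^n-Y'^n)-h(Z^n)+o(n)=O(nN).$$
On the other hand, $K_{i,4}\succeq\frac12\delta^{-2}\mathbf I$, so $\Phi\ge k\log(1/\delta)-k/2$. Corollary 1 with outage fraction $1/2$ gives $C_s\ge k\log(1/\delta)-O(N)$ on a set of measure at least $1/2$.

No outage set of measure $\delta$ contains either of these two sets. Any approximation that is independent of $\gamma$ must therefore have a gap of at least $\frac N8\log(1/\delta)-O(N)$. Thus the order of the gap in Theorem 1 is optimal for small $\delta$.

*Links of equal strength.* Suppose that all terminals have one antenna and all squared gains equal $P$. Then $K_{i,0}$ and $K_{i,1}$ are bounded, while the other $K_{i,s}$ are of order $P$. The limit of $\mathcal R/\log P$ is described by
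$$d_1+d_2+\max\{d_1'+d_2',\ d_1+d_2',\ d_2+d_1'\}\le1$$
and its primed version. The maximum is the least possible total interference rate. It is attained by $\ell_{i,3}=\min\{d_i,d_i'\}$ and $\ell_{1,2}=\min_i[d_i-d_i']^+$. This region gives the sum s.d.o.f. $1/2$, $2/3$, $2/3$ and $1$ found in [5] for the helper, multiple access, interference, and broadcast-with-helper channels.

*Links of unequal strength.* For single antennas with $|H_1|^2=|G_2|^2=P$ and $|H_2|^2=|G_1|^2=P^\theta$, the pre-logs of $\Delta(K_{1,4})$, $\Delta(K_{2,4})$ and $\Delta(K_{1,1})$ are
$$a=[\min\{1,2-\theta\}]^+,\qquad b=[\min\{\theta,2\theta-1\}]^+,\qquad \sigma=[\min\{1,2-2\theta\}]^+.$$
The pre-log of $\Phi$ is $\min\{a,\ \max(\sigma,b),\ (\sigma+\max(a,b))/2\}$. This is the seven-piece curve of [12].

*The flat range of [8].* Take generic matrices, $N_1=N_r=N_e=k$, and $N_2\le2k$. The pre-log of $\Delta(K_{1,1})$ is $[N_2-k]^+$, and that of $\Delta(K_{1,4}+K_{2,4})$ is $\min\{k,2N_2\}$. For $k/2\le N_2\le k$, the second has saturated and the first has not begun to grow. The third term of $\Phi$ then has the constant pre-log $k/2$, as found in [8].

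## VIII. Conclusion

We have approximated the secrecy capacity region of the two-transmitter, two-receiver Gaussian MIMO network with four confidential messages and known gains. For arbitrary matrices, the gap is $O(N\log(2/\delta))$ outside a fraction $\delta$ of the values of one phase or one real gain. Alignment chains with at most four inputs suffice. Our results do not give the exact region, the region inside the outage set, or a numerically small gap. They also do not cover more than two transmitters.

## Appendix A: Proof of Lemma 1

Rounding changes each component by at most one. The norm $\|\cdot\|_E$ decreases as $E$ increases, and $\|Bx\|_{BB^*}\le\|x\|$ for every $B$. With the power constraint, these facts prove statement 1. Statement 2 follows from the triangle inequality.

For statements 3 and 4, let $\varphi\ge0$ be a quadratic function with quadratic part $x^*\Omega x$, where $\Omega\succ0$. Its minimizer $\hat x$ satisfies
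$$(x-\hat x)^*\Omega(x-\hat x)\le\varphi(x).$$
For statement 3, take $\varphi(x)=\|x-f_1(Q)\|_E^2+\|x-f_2(Q)\|_F^2$ and evaluate at $x=U$. Here $\hat x$ is a function of $Q$, and $\Omega^{-1}=E\wedge F$.

For statement 4, take $\varphi(x)=\|x\|^2+\|G_ix-f(Q)\|_E^2$. Then $H_i\Omega^{-1}H_i^*=\tau_i(E)$, so
$$\|H_i(X_i-\hat x)\|^2_{\tau_i(E)}\le\varphi(X_i).$$
The right side has mean $O(nN)$. The factor $\gamma$ is harmless in either direction, since locating $U$ and locating $\gamma U$ are equivalent.

For statement 5, let $D$ be independent and uniform on the unit cube. Comparison with a Gaussian density of covariance $\mathbf I+E$ gives
$$\begin{aligned}
H([U]_0|Q)&=h([U]_0+D|Q)\\
&\le n\Delta(E)+nN\log\pi+(\log e)\,\mathbb E\big\|[U]_0+D-f(Q)\big\|_E^2\\
&=n\Delta(E)+O(nN).
\end{aligned}$$
Applying this to $(\mathbf I+E)^{-1/2}U$, which is located within $0$, shows that $Q$ determines $[U]_E$. ∎

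## Appendix B: Proof of Lemma 2

For each message of positive rate, draw an i.i.d. codebook with $2^{nR_0}$ words per message value. The encoder picks one of these words uniformly. A message of rate zero gets a single random word, known to all terminals. Each transmitter generates its input memorylessly from its two words.

Averaged over the codebooks, the primed words act at $Y$ as memoryless noise. The multiple access coding theorem therefore gives vanishing average error probability.

For secrecy, let $T$ consist of $Y'$, $S_1'$, $S_2'$ and those $S_i$ with $R_i=0$. Then $I(S_{\mathcal T};T)<R_0$ for every nonempty $\mathcal T\subseteq\{i:R_i>0\}$. The average leakage is at most the average divergence from $P_T^{\otimes n}$ of the law of $T^n$ given $(W_1,W_2)$ and their positive-rate codebooks.

Apply Jensen's inequality to the words that were not selected, as in [23], grouping the terms by which selected words they contain. The divergence is at most
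$$\mathbb E\log\Big(1+\sum_{\mathcal T}2^{\,\imath(S_{\mathcal T}^n;T^n)-n|\mathcal T|R_0}\Big),$$
where $\imath$ is the information density. This is $o(n)$ by the law of large numbers in $L^1$.

The same arguments apply to the primed messages. Each power constraint fails with probability at most $1/4$ over the codebooks. Hence one choice of codebooks meets all requirements. ∎

## Appendix C: Proof of Lemma 4

Multiplying by $(\mathbf I+K)^{-1/2}$ lowers both sides of (20) by $\Delta(K)$, so assume $K=0$. Let $J$ be the minimum in (20). Let $f$ be the density of the random vector on its left side, given the lattices.

By Jensen's inequality, the entropy is at least $-\log\int f^2$. The integral $\int f^2$ is the density at zero of the difference of two independent samples. Lemma 3 therefore gives
$$\int f^2\le2^{-\sum_a\ell_a}\sum_{(w_a)}\exp\Big(-\tfrac12\sum_a\|w_a\|^2-\tfrac12\Big\|\sum_a\gamma^{e_a}B_aw_a\Big\|^2\Big), \tag{25}$$
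where each $w_a$ ranges over the lattice of its group.

**Step 1: Averaging over the lattices.** Consider a group $\nu$ with $k\le3$ indices. Its vectors $w_a$ are the columns of a real $2m\times k$ matrix $w$. The row space $\mathcal V_\nu\subseteq\mathbb R^k$ of this matrix is rational. Let $r_\nu$ be its dimension.

Fix an integer matrix $D_\nu$ whose rows form a basis of $\mathcal V_\nu\cap\mathbb Z^k$, and put
$$\omega_\nu=\det(D_\nu D_\nu^T)^{1/2}\ge1,$$
with $\omega_\nu=1$ for the zero subspace. Writing $w$ in a lattice basis shows that the tuples with row space $\mathcal V_\nu$ are exactly the matrices $zD_\nu$, where $z$ consists of $r_\nu$ linearly independent lattice vectors.

Split the sum (25) according to $\mathcal V=(\mathcal V_\nu)_\nu$, and put $\omega=\prod_\nu\omega_\nu$. Factor $D_\nu=T_\nu\Theta_\nu$, where $\Theta_\nu$ has orthonormal rows and $|\det T_\nu|=\omega_\nu$. Let $B_\Theta$ be the block row with one block
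$$\sum_{a\in\nu}(\Theta_\nu)_{ba}\gamma^{e_a}B_a$$
for each group $\nu$ and each row $b$ of $\Theta_\nu$.

Apply (19) in each group, and substitute $z\mapsto zT_\nu$, whose Jacobian is $\omega_\nu^{2m}$. The resulting integral is Gaussian. The expected contribution of $\mathcal V$ to (25) is
$$\frac{2^{m\sum_\nu r_\nu}\;2^{\sum_\nu r_\nu\ell_\nu-\sum_a\ell_a}}{\omega^{2m}\det(\mathbf I+B_\Theta B_\Theta^*)}. \tag{26}$$

**Step 2: Comparison with a set of indices.** Order each group by increasing exponent. Let $\hat D_\nu$ be the reduced row echelon form of $D_\nu$, and let $\mathcal B$ be the set of all pivot indices. Then
$$\sum_a\ell_a-\sum_\nu r_\nu\ell_\nu=\sum_{a\notin\mathcal B}\ell_a.$$
The pivot minor of $D_\nu$ is a nonzero integer, so $\det(\hat D_\nu\hat D_\nu^T)\le\omega_\nu^2$. Also $\hat D_\nu\hat D_\nu^T\succeq\mathbf I$. It follows that $\|\hat D_\nu\|\le\omega_\nu$. Thus $\hat D_\nu$ is $\Theta_\nu$ multiplied on the left by a matrix of norm at most $\omega$.

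For $\zeta\in\mathbb C$, let $B(\zeta)$ be the block row with blocks
$$B_b+\sum_{a\in\nu:\ e_a>e_b}(\hat D_\nu)_{ba}\,\zeta^{e_a-e_b}B_a,\qquad b\in\mathcal B,$$
where $\nu$ is the group of $b$ and rows are labeled by their pivots. At $\zeta=\gamma$, these are the blocks formed from $\hat D_\nu$ in place of $\Theta_\nu$, divided by $\gamma^{e_b}$. Since $|\gamma|\ge1$,
$$B(\gamma)B(\gamma)^*\preceq\omega^2B_\Theta B_\Theta^*,\qquad B(0)B(0)^*=\sum_{b\in\mathcal B}B_bB_b^*.$$
Define
$$q_{\mathcal V}(\zeta)=\frac{\det(\mathbf I+B(\zeta)B(0)^*)}{\det(\mathbf I+B(0)B(0)^*)}.$$
This is a polynomial of degree at most $3N$, with $q_{\mathcal V}(0)=1$. Apply the Cauchy–Binet formula and the Cauchy–Schwarz inequality to $[\mathbf I\ \ B(\gamma)]$ and $[\mathbf I\ \ B(0)]$. This gives
$$\det(\mathbf I+B(\gamma)B(\gamma)^*)\ge|q_{\mathcal V}(\gamma)|^2\det(\mathbf I+B(0)B(0)^*).$$
Hence (26) is at most $2^{36m-J}\omega^{-2(m-N)}|q_{\mathcal V}(\gamma)|^{-2}$. Since $m=25N$, summing over $\mathcal V$ yields
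$$\mathbb E\int f^2\le2^{36m-J}\,\Psi(\gamma),\qquad \Psi(\gamma):=\sum_{\mathcal V}\omega^{-48N}|q_{\mathcal V}(\gamma)|^{-2}.$$
The function $\Psi$ does not involve the rates. Markov's inequality now gives (20) with probability at least $19/20$.

**Step 3: The fractional moment.** Both choices of $\mu$ give mass at most $2\varepsilon$ to any disc of radius $\varepsilon$. Thus, for every $\zeta_0\in\mathbb C$,
$$\int|\gamma-\zeta_0|^{-1/2}d\mu\le\int_0^\infty\min\{1,2t^{-2}\}\,dt=2\sqrt2.$$
If $|\kappa|\le1/4$, then $|1-\kappa\gamma|\ge1/2$. Otherwise, $|1-\kappa\gamma|\ge|\gamma-1/\kappa|/4$. In both cases,
$$\int|1-\kappa\gamma|^{-1/2}d\mu\le6.$$
Write $q_{\mathcal V}(\zeta)=\prod_{l=1}^{3N}(1-\kappa_l\zeta)$, allowing $\kappa_l=0$. Hölder's inequality gives $\int|q_{\mathcal V}|^{-1/(6N)}d\mu\le6$. The map $x\mapsto x^{1/(12N)}$ is subadditive, so
$$\int\Psi^{1/(12N)}d\mu\le6\sum_{\mathcal V}\omega^{-4}.$$
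For $k\le3$, a nonzero proper rational subspace of $\mathbb R^k$ is a line or a plane. Its value of $\omega_\nu$ is the length of its primitive generator or of its primitive normal. Therefore
$$\sum_{\mathcal V}\omega^{-4}\le\Big(2+2\sum_{v\in\mathbb Z^3\setminus\{0\}}\|v\|^{-4}\Big)^{12}<\infty,$$
which is an absolute constant. ∎
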